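\documentclass[runningheads,a4paper]{llncs}

\usepackage{amsmath}
\usepackage{amssymb}

\providecommand{\keywords}[1]{\par\addvspace\baselineskip
\noindent\textbf{Keywords:}\enspace\ignorespaces#1}
\newcommand{\Jac}{\mathrm{Jac}}

\begin{document}

\mainmatter

\title{An Averaging Proof of the Optimal F1 Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Lipton, Elkan, and
Naryanaswamy that a decision rule maximizes F1 exactly when it thresholds the
odds of the positive class at $J$, the best achievable Jaccard index. The proof
rests on one observation. The weighted accuracy $tp + J \cdot tn$ of a rule is
an average of $J$ and the rule's own Jaccard index. It therefore has the same
maximizers as F1, and it can be maximized one score at a time. Necessity,
sufficiency, and the existence of an optimal rule follow together, for every
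distribution of scores, with no derivative, fixed point equation, continuity
argument, or compactness argument. As special cases, we recover the threshold of
half the optimal F1 for calibrated scores, and the optimality of always
predicting positive for uninformative scores.
\end{abstract}

\keywords{F1 score, Jaccard index, binary classification, optimal thresholds,
fractional programming}

\section{Introduction}

Accuracy is easy to maximize because it is a sum over examples: at each score,
one picks the prediction that contributes more. F1 is a ratio of such sums, so
the best prediction at one score depends on the predictions at all the others.
The main result of Lipton, Elkan, and Naryanaswamy \cite[Theorem 1]{lipton}
says that this dependence passes through a single number. An optimal rule
predicts positive where the odds of the positive class exceed the optimal
Jaccard index $J$, and negative where they fall below it.

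The statement refers to itself, since the threshold is the performance of the
rule being described. Earlier proofs deal with this by starting from a maximizer
that is assumed to exist, or by a separate analytic step that locates the
optimum. In this paper, we show that neither is needed. We define $J$ as a
supremum and observe that every rule satisfies
\[
\text{Jaccard index} \;\leq\; tp + J \cdot tn \;\leq\; J,
\]
because the middle term is a weighted average of the outer two. The middle term
is a sum over examples, and is maximized just as accuracy is.

\section{Definitions of Performance Metrics}

Consider a random example with score $s$ and true label $t \in \{0,1\}$, and let
$b = p(t=1)$ be the base rate. We take $b > 0$, since otherwise F1 is zero or
undefined for every rule. Write
\[
f(s) = b \cdot p(s|t=1), \qquad g(s) = (1-b) \cdot p(s|t=0),
\]
so that $p(s) = f(s) + g(s)$. Densities are with respect to any common measure
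$ds$. The distribution of $s$ itself can always serve as this measure, so scores
may be discrete, continuous, or neither.

A decision rule is a measurable map $D$ from scores to $\{0,1\}$. Its
probabilities $tp$, $fp$, $fn$, $tn$ of a true positive, false positive, false
negative, and true negative sum to one. By the definition of a density,
\[
tp = \int_{D(s)=1} f(s)\,ds, \qquad tn = \int_{D(s)=0} g(s)\,ds.
\]
The Jaccard index and the F1 score of $D$ are
\begin{align}
\Jac(D) &= \frac{tp}{tp+fp+fn} = \frac{tp}{1-tn}, \label{eq:jac}\\
F1(D) &= \frac{2tp}{2tp+fp+fn} = \frac{2\,\Jac(D)}{1+\Jac(D)}. \label{eq:f1}
\end{align}
Both are well defined because $1 - tn \geq b > 0$. Since $2x/(1+x)$ is strictly
increasing on $[0,1]$, the two metrics have the same maximizers.

\section{Prior Work}

The argument in \cite{lipton} fixes a rule outside a small cell of scores,
compares the two possible predictions on the cell, and lets the cell shrink. It
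leaves implicit both the existence of an optimal rule and the passage from this
local test to global optimality. The threshold for calibrated scores was found
earlier in \cite{zhao}, and in forecast verification, where the Jaccard index is
called the critical success index, it goes back to \cite{mason}.

One group of later proofs solves for the threshold. Chzhen \cite{chzhen} shows
by continuity that $b\theta = \mathbb{E}\max\{p(t=1|s) - \theta, 0\}$ has a root
$\theta$, evaluates the rule with this threshold, and then derives an identity
for the shortfall of any other rule. Della Vecchia \cite{dellavecchia} treats
linear-fractional metrics through a similar equation and identity, under a
smoothness assumption. A second group differentiates. First-order conditions
at a maximizer are used in \cite{koyejo,holzmann}, while \cite{nordstrom}
describes all maximizers by optimizing at each fixed fraction of positive
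predictions and then studying the derivative in that fraction.

The shortest earlier proofs that we know, and the closest to ours, use
Dinkelbach's device \cite{dinkelbach} of replacing a ratio $N/M$ with optimal
value $\lambda$ by the difference $N - \lambda M$. Puthiya Parambath, Usunier,
and Grandvalet \cite[Proposition 4]{parambath} reduce F1 to cost-sensitive
classification in this way, obtaining a maximum from compactness of the closure
of the set of error profiles. Kot{\l}owski and Dembczy\'nski \cite{kotlowski}
start from a maximizing classifier that is taken as given. Narasimhan et al.\
\cite[Proposition 8]{narasimhan} show that the optimal value of the linear
problem is continuous in $\lambda$, and pass to the limit along a sequence.

The idea of linearizing at the optimal value belongs to these works, and our
weighted accuracy is Dinkelbach's difference for the ratio (\ref{eq:jac}), plus
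the constant $J$. The expression $tp/(1-tn)$ is also known \cite{hand}. What we
add is that in this form the linear objective is an average, trapped between the
metric and its supremum. This one fact does the work of both the reduction and
the existence argument.

\section{Optimal Decision Regions by Averaging}

In this section, we prove the theorem of \cite{lipton} and then deduce its
special cases. Let
\[
J = \sup_D \Jac(D),
\]
where the supremum is over all decision rules and is not assumed to be attained.
The rule that always predicts positive shows that $b \leq J \leq 1$.

\begin{theorem}
\label{th:main}
A rule $D$ maximizes F1 if and only if, for almost every score $s$,
\begin{equation}
D(s) =
\begin{cases}
1 & \text{when } \; b \cdot p(s|t=1) > J \cdot (1-b) \cdot p(s|t=0),\\
0 & \text{when } \; b \cdot p(s|t=1) < J \cdot (1-b) \cdot p(s|t=0),
\end{cases}
\label{eq:rule}
\end{equation}
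with either prediction allowed at equality. In particular, optimal rules exist,
and $J$ is the Jaccard index of each of them.
\end{theorem}

Dividing by $(1-b) \cdot p(s|t=0)$ gives the ratio form stated in \cite{lipton}.

Before the proof, we describe a game that motivates it. Draw examples until one
is not a true negative, and win if that example is a true positive. By
(\ref{eq:jac}), the rule $D$ wins with probability $\Jac(D)$. A true positive is
worth $1$ and an error is worth $0$. A true negative restarts the game, so to
the best player it is worth $J$. This suggests scoring a rule by
$tp + J \cdot tn$.

\begin{proof}
Let $A(D) = tp + J \cdot tn$. By (\ref{eq:jac}),
\[
A(D) = (1-tn) \cdot \Jac(D) + tn \cdot J
\]
is an average of $\Jac(D)$ and $J$, with positive weight on $\Jac(D)$. Hence
\begin{equation}
\Jac(D) \leq A(D) \leq J,
\label{eq:between}
\end{equation}
and $A(D) = J$ if and only if $\Jac(D) = J$. Taking suprema in
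(\ref{eq:between}) gives $\sup_D A(D) = J$. So $A$ has the same maximizers as
$\Jac$, and thus as F1. But
\[
A(D) = \int_{D(s)=1} f(s)\,ds + \int_{D(s)=0} J g(s)\,ds
\;\leq\; \int \max\{f(s), J g(s)\}\,ds,
\]
with equality if and only if $D$ selects a largest of $f(s)$ and $Jg(s)$ for
almost every $s$. This is condition (\ref{eq:rule}), and the indicator of
$\{f \geq Jg\}$ satisfies it. \qed
\end{proof}

Scores are calibrated if $p(t=1|s) = s$. In this case the threshold can be
stated in terms of F1 itself.

\begin{corollary}
\label{cor:calibrated}
Suppose that scores are calibrated, and let $F$ be the maximum F1. A rule is
optimal if and only if, with probability one, it predicts positive when
$s > F/2$ and negative when $s < F/2$.
\end{corollary}

\begin{proof}
Here $f(s) = s\,p(s)$ and $g(s) = (1-s)\,p(s)$. Where $p(s) > 0$, the difference
$f(s) - Jg(s)$ thus has the sign of $s - J/(1+J)$. By (\ref{eq:f1}),
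$J/(1+J) = F/2$. \qed
\end{proof}

\subsection{Consequences of the Averaging Argument}

The proof of Theorem~\ref{th:main} evaluates the maximum of $A$ in two ways, so
\begin{equation}
J = \int \max\{f(s), J g(s)\}\,ds.
\label{eq:fixed}
\end{equation}
With $\theta = J/(1+J)$, this is the equation from which \cite{chzhen} begins.
Here it is a by-product. It settles the case of an uninformative classifier,
giving the population form of Theorem 3 of \cite{lipton}.

\begin{corollary}
If the score is independent of the label, then a rule is optimal if and only if
it predicts positive with probability one.
\end{corollary}

\begin{proof}
Now $f(s) = b\,p(s)$ and $g(s) = (1-b)\,p(s)$, so (\ref{eq:fixed}) reads
$J = \max\{b, (1-b)J\}$. Since $(1-b)J < J$, we get $J = b$. Then
$f(s) - Jg(s) = b^2 p(s)$, which is positive with probability one. \qed
\end{proof}

The same proof gives the extension to $F_\beta$ mentioned in \cite{lipton}. For
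$\beta > 0$, put $k = 1 - b + \beta^2 b$ and $R(D) = tp/(k - tn)$. Since
$k - tn = \beta^2 b + fp > 0$, we have $0 \leq R(D) \leq 1/\beta^2$ and
\[
F_\beta(D) = \frac{(1+\beta^2)\,tp}{(1+\beta^2)\,tp + \beta^2 fn + fp}
= (1+\beta^2)\,\frac{R(D)}{1+R(D)}.
\]
Let $J_\beta = \sup_D R(D)$. Then $(tp + J_\beta \cdot tn)/k$ is the average of
$R(D)$ and $J_\beta$ with weights $1 - tn/k > 0$ and $tn/k$. So the maximizers of
$F_\beta$ are given by (\ref{eq:rule}) with $J_\beta$ in place of $J$. For
calibrated scores, the threshold is $\max_D F_\beta(D)/(1+\beta^2)$.

\section{Multilabel Setting}

The proof of Theorem~\ref{th:main} never uses that $s$ is a real number. Suppose
there are $m$ labels $t_1, \ldots, t_m$ with positive base rates, and that $t_j$
is predicted from a calibrated score $s_j$. Micro F1 pools the $m$ confusion
matrices. It is therefore the F1 of the binary problem with score $(j, s_j)$ and
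label $t_j$, where $j$ is drawn uniformly. By the theorem, all labels share one
threshold, half the optimal micro F1. Macro F1 is the mean of $m$ terms that are
optimized separately, so each label is thresholded at half its own optimal F1.

These statements, like Theorem 1 of \cite{lipton}, concern F1 computed from the
probabilities $tp$, $fp$, and $fn$. The expected F1 of a finite set of
predictions, which is the subject of Theorem 2 of \cite{lipton}, is a different
objective, and Corollary~\ref{cor:calibrated} does not transfer to it. For
example, take two labels with probabilities $1$ and $0.45$. Predicting neither,
the first, the second, or both gives expected F1 equal to $0$, $51/60$, $18/60$,
or $49/60$. The optimum $0.85$ omits the second label, although $0.45 > 0.85/2$.

\section{Case Study}

A small example shows inequality (\ref{eq:between}) at work. Let a calibrated
score take the values $0.2$, $0.4$, and $0.8$ with probabilities $1/2$, $1/4$,
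and $1/4$. By Corollary~\ref{cor:calibrated}, one of the four threshold rules in
Figure~\ref{fig:example} is optimal, so $J = 1/2$. The maximum F1 is $2/3$, and
the optimal rule accepts the scores above $1/3$. In each row, $A(D)$ is obtained
by moving $\Jac(D)$ a fraction $tn$ of the way to $J$. Because this fraction is
less than one, $A(D)$ reaches $J$ only for the rule that starts there.

\begin{figure}[t]
\centering
\setlength{\tabcolsep}{8pt}
\begin{tabular}{|l|c|c|c|c|}
\hline
Scores predicted positive & $tp$ & $tn$ & $\Jac(D)$ & $A(D)$ \\
\hline
none              & 0   & 0.60 & 0     & 0.300 \\
$0.8$             & 0.2 & 0.55 & 0.444 & 0.475 \\
$0.4,\ 0.8$       & 0.3 & 0.40 & \textbf{0.500} & \textbf{0.500} \\
$0.2,\ 0.4,\ 0.8$ & 0.4 & 0    & 0.400 & 0.400 \\
\hline
\end{tabular}
\caption{The weighted accuracy $A(D)$ lies between $\Jac(D)$ and $J = 1/2$.}
\label{fig:example}
\end{figure}

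\section{Discussion}

In this paper, we derive the optimal decision regions for F1 from two elementary
facts: an average lies between its terms, and an integral is largest when its
integrand is largest almost everywhere. The theorem is due to \cite{lipton}, and
the method is a streamlined form of the linearization in
\cite{dinkelbach,parambath}. That linearization is already brief once a maximizer
is granted. The saving here is that no maximizer has to be granted or
constructed. Inequality (\ref{eq:between}) involves only one rule at a time, and
it yields existence, both implications, and the treatment of ties at once.

The proof also explains why the Jaccard index appears in a theorem about F1.
Although true negatives are absent from the formula for F1, maximizing F1 is the
same as maximizing an accuracy in which a true positive earns $1$ and a true
negative earns $J$.

\end{document}
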